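# Morita Equivalence and Translation between Probabilistic Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaubert and Vlassopoulos attach a directed metric polyhedron to a probabilistic language model and interpret it as a space of meanings. They expect languages that translate into each other to have approximately equivalent polyhedra, in the sense of Morita. We make this precise and, for models with a finite context window, prove it together with its converse. Two semantic spaces are isometric up to a bounded error if and only if the models are related, up to reversal, by an invertible finite-window translation that preserves information. The proof rests on a rigidity theorem that needs no assumption on memory: every quasi-isometry between branching languages respects prefixes and suffixes, up to reversal and bounded error. We also classify two families of languages up to quasi-isometry. Those of finite type form a single class. Those without periodic points are classified by flow equivalence, up to reversal.

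## 1. Overview

A language model gives a probability $\Pr(v|u)$ of extending a text $u$ to a text $v$. Building on [BTV], Gaubert and Vlassopoulos [GV] study the directed metric $d(u,v)=-\log\Pr(v|u)$ on the set $\mathcal L$ of texts. They embed $\mathcal L$ in a polyhedron $P(\mathcal L)$ with the Funk metric, and view $\mathcal L$ as syntax and $P(\mathcal L)$ as semantics.

Their Appendix B proposes a programme: translation should correspond to an approximate equivalence of semantic spaces, and invariants of this Morita equivalence should be semantic invariants. Later work has studied magnitude [BV] and Isbell nuclei [GJST], but to our knowledge the Morita question has remained open.

The question needs one adjustment. When the empty text is present, the diagonal change of variables of [GV, §3.2] shows that the isometry type of $P(\mathcal L)$ depends only on the subtext order. The probabilities become visible once infinite distances are made finite, as they are in [GV, §6]. In Section 2 we do this by charging $M$ times as much for erasing a word as for writing it. This gives a polyhedron $P_M(\mathcal L)$, in which texts of all lengths are allowed. An *approximate Morita equivalence* is a map between two such polyhedra that is isometric and onto, up to a bounded error. Nothing is assumed about its effect on words or on the order.

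In Section 3 we show that such an equivalence comes from a map $f$ on texts that preserves distances up to an additive constant. Sections 4 and 5 treat the much larger class of quasi-isometries, which may also distort distances by a constant factor. Theorem 1 says the following.

*Up to reversal and a bounded error, every quasi-isometry between branching languages sends prefixes to prefixes and suffixes to suffixes. It respects concatenation wherever the two texts overlap in a passage that is far from periodic.*

In Section 6 we remove the bounded error. Let each word last for a time equal to its information, that is, minus the logarithm of its conditional probability. A *translation* is a reversible rule that rewrites one timed text as another, in real time and through a finite window. Theorem 2 answers the Morita question.

*Two regular models with finite context are approximately Morita equivalent if and only if there is a translation from one to the other or to its mirror image. Every equivalence comes from a translation, which is unique up to a delay.*

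It follows that the probabilities of cyclic texts are semantic invariants (Corollary 2).

In Section 7 we allow multiplicative errors. All branching languages of finite type then become equivalent (Theorem 3). Branching languages without periodic points are equivalent exactly when their subshifts are flow equivalent, up to reversal (Theorem 4).

The closest earlier results come from coarse geometry. Section 3 is a version, for the Funk metric, of Lochmann's theorems on spaces of Lipschitz functions [Lo]. The use of branching to obtain rigidity goes back to Kleiner and Leeb [KL] and was developed by Bowditch [Bo] and by Bader, Bensaid and Petyt [BBP]. Our Lemma 2 is the two-dimensional case of an argument in [BBP].

Those results do not apply to a language directly. A language is a quotient of a subset of a product of trees, it is folded onto itself near every long repetition, and quasi-isometries of quotients need not lift. Propositions 4 and 5 overcome this. Dynamics has been recovered from coarse geometry in other settings, notably for invariant metrics on hyperbolic groups [Fu] and for warped cones [FNL].

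## 2. From probabilities of texts to finite distances

Let $W$ be a finite set of words. A *text* is a finite string of words, possibly empty. We write $u\le v$ if $v=u_1uu_2$. A *language* is a nonempty set of texts closed under taking subtexts. Its *mirror image* is obtained by reversing all texts.

**Definition 1.** A language $\mathcal L$ is *branching* if:

- **(B1)** for all $u,v\in\mathcal L$ there is $z$ with $uzv\in\mathcal L$;
- **(B2)** for some $k$, every text has at least two extensions by $k$ words on the right, and at least two on the left.

Let $\Sigma$ be the subshift of bi-infinite strings $\omega$ all of whose subtexts $\omega[i,j)=\omega_i\cdots\omega_{j-1}$ lie in $\mathcal L$. We denote the shift by $\sigma$. Objects attached to a second language carry a prime.

Let $\ell$ be the distance in the Hasse diagram of $\mathcal L$, in which one step writes or erases a word at either end. The words that survive along a path form a common subtext of its endpoints. Hence
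$$\ell(u,v)=|u|+|v|-2\max\{|z| : z\le u,\ z\le v\}.\tag{1}$$
This is the subword distance of [CP].

**Definition 2.** A *model* is a stationary probability measure $\mu$ on $W^{\mathbb Z}$. Let $p(w)$ be the probability of reading $w$ at a given position, and put
$$\mathcal L=\{w:p(w)>0\},\qquad I(w)=-\log p(w),\qquad \Pr(v|u)=p(v)/p(u)\ \text{ for } u\le v.$$
The model is *regular* if (B1) holds and there are $\kappa>0$ and $k$ with the following property. Extensions in $\mathcal L$ by one word have probability at least $\kappa$, and extensions by $k$ words on one side have probability at most $1-\kappa$.

The model has *context $N$* if
$$p(uzv)\,p(z)=p(uz)\,p(zv)\qquad\text{whenever } |z|\ge N.\tag{2}$$

These are probabilistic language models in the sense of [GV], for the two-sided order. The language of a regular model is branching. An irreducible stationary Markov chain of finite order is regular unless it is a single cycle. In particular, the stationary law of a transformer with a sliding context window and softmax output is a regular model with finite context.

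**Definition 3.** Give each edge $u<v$ of the Hasse diagram the length $I(v)-I(u)$, and let $\rho$ be the resulting path pseudometric. Fix $M\in[0,\infty)$. Let $d_M(u,v)$ be the infimal cost of a path from $u$ to $v$, where an upward step costs its length and a downward step costs $M$ times its length.

Along any path, the upward length minus the downward length is $I(v)-I(u)$. Therefore
$$d_M(u,v)=\tfrac{1+M}{2}\,\rho(u,v)+\tfrac{1-M}{2}\,\bigl(I(v)-I(u)\bigr),\qquad \rho(\varnothing,w)=I(w).\tag{3}$$
For $u\le v$ we have $d_M(u,v)=d(u,v)$. If the model is regular with $k=1$, then $d_M$ increases to $d$ as $M\to\infty$.

A map is a *quasi-isometry* if it preserves distances up to multiplicative and additive constants and every point of the target is within a bounded distance of its image. It is a *rough isometry* if the multiplicative constant is $1$. Throughout, $O(1)$ and $\approx$ denote errors bounded independently of the texts involved.

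**Proposition 1.** *For a regular model, the identity $(\mathcal L,\ell)\to(\mathcal L,\rho)$ is a quasi-isometry. If the model also has finite context, then*
$$\rho(u,v)=I(u)+I(v)-2\max\{I(z):z\le u,\ z\le v\}+O(1).\tag{4}$$

*Proof.* Clearly $\rho\le\ell\log(1/\kappa)$. Choose $\eta>0$ with $\eta e^\eta<\kappa$, and consider a path from $u$ to $v$ of length at most $\eta$. Placing its texts at consistent positions in $\mathbb Z$ gives cylinder events $E_0,\dots,E_n$, with consecutive events nested. Their intersection $E$ satisfies
$$\mu(E_0\setminus E)\le\sum_i|\mu(E_i)-\mu(E_{i+1})|\le\eta e^\eta\mu(E_0)<\kappa\,\mu(E_0).$$
So $E$ is the cylinder of a text that extends $u$ by fewer than $k$ words on each side. The same holds for $v$, and hence $\ell(u,v)\le4k$. Cutting an arbitrary path into such pieces, separated by single edges, gives $\ell\le(4k+1)(1+\rho/\eta)$.

The upper bound in (4) comes from the path through $z$. For the lower bound, take any path from $u$ to $v$, and let $z$ be the block of words of $u$ that are never erased. Consider a step that erases a word of $u$ while more than $N$ words of $u$ survive. By (2), its length equals the drop in $I$ of the surviving block. The erasing steps therefore have total length at least $I(u)-I(z)-O(1)$. Reversing the path gives the bound $I(v)-I(z)-O(1)$ for the writing steps. ∎

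## 3. From equivalences of semantic spaces to maps of texts

The construction of [GV, §3], applied to $d_M$, gives
$$P_M(\mathcal L)=\{x:\mathcal L\to\mathbb R\mid x(u)\le d_M(u,v)+x(v)\},\qquad D(x,y)=\sup_u\,\bigl(y(u)-x(u)\bigr).$$
The functions $Y_u=d_M(-,u)$ and $Z_u=-d_M(u,-)$ belong to $P_M(\mathcal L)$. The defining inequalities give
$$D(Y_u,x)=x(u),\qquad D(x,Z_u)=-x(u).\tag{5}$$

**Definition 4.** A map $\Phi:P_M(\mathcal L)\to P_M(\mathcal L')$ is an *approximate Morita equivalence* if there is $c$ such that
$$D(x,y)-c\le D(\Phi x,\Phi y)\le D(x,y)+c$$
for all $x,y$, and every point of $P_M(\mathcal L')$ is within $c$ of the image in the supremum norm.

**Proposition 2.** *An approximate Morita equivalence exists if and only if $(\mathcal L,\rho)$ and $(\mathcal L',\rho')$ are roughly isometric. For every such $\Phi$ there is a rough isometry $f$ with*
$$(\Phi x)(fu)=x(u)+O(1),\qquad I'(fu)=I(u)+O(1),$$
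*uniformly in $x$ and $u$.*

*Proof.* Fix $u$ and put $y=\Phi Y_u$ and $z=\Phi Z_u$. By (5),
$$D(y,z)\ge-c,\qquad D(y,x')+D(x',z)\le4c\quad\text{for all }x'\in P_M(\mathcal L').$$
Choose $u'$ with $z(u')-y(u')\ge-c-1$, and take $x'=Y_{u'}$. This gives $D(y,Y_{u'})\le5c+1-y(u')$. Hence
$$y-y(u')\le Y_{u'}\le y-y(u')+5c+1.$$
Setting $fu=u'$, we have $\Phi Y_u=Y_{fu}+b(u)+O(1)$ for some number $b(u)$.

The symmetrization $D(x,y)+D(y,x)$ is unchanged when a constant is added to $x$ or $y$. On the pair $Y_u,Y_v$ it equals $(1+M)\rho(u,v)$. So $f$ preserves $\rho$ up to a constant. The same argument for a coarse inverse of $\Phi$ shows that $f$ is coarsely onto.

By (3), $f$ also preserves $I$ and $d_M$ up to a constant. By (5), $(\Phi x)(fu)=x(u)+b(u)+O(1)$. Taking $x=Y_\varnothing$ shows that $b$ is bounded.

Conversely, let $f$ be a rough isometry and put $\theta=(1+M)/2$. By (3), adding $\frac{1-M}2I$ identifies $P_M(\mathcal L)$ isometrically with the $\theta$-Lipschitz functions for $\rho$. For such a function define
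$$(\Phi x)(u')=\inf_u\{x(u)+\theta\rho'(fu,u')\}.$$
Then $\Phi x\circ f=x+O(1)$. Since $f$ is coarsely onto, $\Phi$ preserves $D$ up to a constant. The same construction for a coarse inverse of $f$ gives a coarse inverse of $\Phi$. ∎

## 4. The two ends of a text

In this section and the next, $f:\mathcal L\to\mathcal L'$ is a quasi-isometry between branching languages for the metric $\ell$. Since $\ell$ is integer valued, we can choose $K\ge1$ with
$$\ell(u,v)/K-K\le\ell(fu,fv)\le K\ell(u,v).\tag{6}$$

### 4.1. Texts as points in a product of trees

Let $T$ be the Cayley tree of the free group on $W$, with edges directed and labelled by words. A *lift* of a text $w$ is a directed segment of $T$ that reads $w$. We identify it with its pair of endpoints in $T\times T$, which carries the sum metric.

If lifts of $u$ and $v$ meet in a segment reading $z$, their distance is $|u|+|v|-2|z|$. If they are disjoint, it is at least $|u|+|v|$. By (1), $\ell(u,v)$ is therefore the least distance from a given lift of $u$ to a lift of $v$.

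**Definition 5.** The *thickness* $r(w)$ is $|w|$ minus the length of the longest text that occurs at two different positions in $w$. We put $r(\varnothing)=0$.

Adding a word increases $r$ by $0$ or $1$. If $0<r(w)<R$, then removing fewer than $R$ words from the ends of $w$ leaves a text with a period less than $R$.

**Lemma 1.**

1. *Fix a lift of a nonempty text $w$. Each text within $r(w)/2$ of $w$ has a unique lift within $r(w)/2$ of the fixed one. This assignment, called the chart at $w$, is isometric.*
2. *For each $R$ there is $n$ such that every $w\in\mathcal L$ has extensions $uw$ and $wv$ with $|u|=|v|=n$ and $r(u),r(v)\ge R$.*

*Proof.* Two distinct lifts of $w$ can meet only in a text that occurs twice in $w$. So every nontrivial element of the free group moves the fixed lift by at least $2r(w)$. The first assertion follows from the triangle inequality.

At most $R|W|^{2R}$ texts of a given length have thickness less than $R$. By (B2), $w$ has at least $2^{\lfloor n/k\rfloor}$ extensions by $n$ words on each side. This proves the second assertion. ∎

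### 4.2. A quasi-isometry separates the two ends

We use the following special case of Bowditch's structure theorem for top-dimensional flats in median spaces ([Bo]; compare [KL]). *The image of a bi-Lipschitz embedding of $\mathbb R^2$ in a product of two complete real trees is a locally finite union of rectangles, each a product of two compact arcs.*

The next lemma follows Step 1 of [BBP, §1.3].

**Lemma 2.** *Let a metric space $E$ contain a copy $\Pi$ of the $\ell^1$ plane. Suppose that each line of $\Pi$ parallel to an axis bounds a third half-plane in $E$, which forms an isometric plane with each of the two halves of $\Pi$. Let $\phi$ be a bi-Lipschitz embedding of $E$ in a product of two complete real trees. Then on $\Pi$ we have either $\phi(s,t)=(\alpha(s),\beta(t))$ or $\phi(s,t)=(\beta(t),\alpha(s))$.*

*Proof.* After subdivision, $\phi(\Pi)$ is locally a finite square complex, and it is a surface. Each edge therefore lies in exactly two squares. So, outside a discrete set of exceptional points, $\phi(\Pi)$ is locally a product of two open arcs.

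Each line parallel to an axis is an intersection of three planes. Its image is thus a locally finite union of horizontal and vertical segments.

At a nonexceptional point, the four half-axes of $\Pi$ must then go to the four half-axes of the image. Opposite half-axes go to opposite half-axes, because each coordinate line separates the two halves of the other. Hence a coordinate line that avoids the exceptional points has a purely horizontal or purely vertical image. Two such lines that cross have images of different kinds.

All but countably many coordinate lines avoid the exceptional points. The conclusion follows by continuity. ∎

Fix $0<\varepsilon\le1/(4K)$ and a large integer $\Lambda$. Call $w$ *admissible* if $r(w)\ge\Lambda^2$ and $r(fw)\ge\Lambda^2$. For $z$ near $w$, let $F(z)=(F^-(z),F^+(z))$ be the lift of $fz$ in a chart at $fw$.

Call $w$ *straight* if
$$\operatorname{dist}(F^-(wv),F^-(w))\le\varepsilon\Lambda,\qquad \operatorname{dist}(F^+(uw),F^+(w))\le\varepsilon\Lambda$$
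for all extensions $wv$ and $uw$ by at most $\Lambda$ words. Call it *crossed* if this holds with $F^-$ and $F^+$ exchanged.

**Proposition 3.** *If $\Lambda$ is large enough, every admissible text is either straight or crossed, and not both. Adjacent admissible texts have the same type.*

*Proof.* Suppose $\Lambda_n\to\infty$ and $w_n$ is admissible but of neither type. Rescale the charts at $w_n$ and $fw_n$ by $1/\Lambda_n$ and take an ultralimit. By (6), we obtain a bi-Lipschitz embedding $\phi$ of a space $E$ in a product of two complete real trees.

Choose $\omega^n\in\Sigma$ with $\omega^n[0,L_n)=w_n$. The texts
$$\omega^n\bigl[\lfloor s\Lambda_n\rfloor,\ L_n+\lfloor t\Lambda_n\rfloor\bigr),\qquad (s,t)\in\mathbb R^2,$$
define a plane $\Pi\subset E$.

Fix $s$. By (B2), the text $\omega^n[\lfloor s\Lambda_n\rfloor,2L_n)$ has an infinite left extension that departs from $\omega^n$ within $k$ words. In the limit this gives a third half-plane along $\{s\}\times\mathbb R$. The other family of lines is treated symmetrically. So Lemma 2 applies to $\Pi$.

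If $\omega^n$ is chosen to contain an extension showing that $w_n$ is not straight, then $\phi|_\Pi$ has the second form in Lemma 2. If it contains an extension showing that $w_n$ is not crossed, then $\phi|_\Pi$ has the first form. These two planes share the quadrant formed by subtexts of $w_n$. Thus $\phi$ is constant on that quadrant, a contradiction.

Now suppose that $w$ has one type and that $w$ or $wa$ has the other. Let $z$ be a right extension of both, with $|z|=|w|+\Lambda$. Then $\ell(fw,fz)\le2\varepsilon\Lambda+K$, which contradicts (6) for large $\Lambda$. The case of $aw$ is symmetric. ∎

### 4.3. Repetitions are sent to repetitions

In a periodic text, erasing a period on the left has the same effect as erasing one on the right. This cannot be imitated near a text of large thickness.

**Proposition 4.** *For any sequence of texts, $r(w_n)\to\infty$ if and only if $r(fw_n)\to\infty$.*

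*Proof.* We can pass to subsequences and replace $f$ by a coarse inverse. It is therefore enough to exclude texts $w$ with $r(w)$ bounded and $r(fw)$ arbitrarily large.

After a bounded change, we may suppose that these texts have a common period $q$. By (B2), we can break the period within $k$ words on the right, and then on the left. After another bounded change, $w=\omega[0,L)$ has period $q$, with
$$\omega_{-1}\ne\omega_{q-1},\qquad\omega_L\ne\omega_{L-q}.$$

Fix $\Lambda$ as in Proposition 3, put $S=\Lambda^2$, and fix a large multiple $n$ of $q\Lambda$. Then choose $w$ with $L$ and $r(fw)$ much larger than $K(n+S)$. Consider the path that moves one end at a time through
$$a_1=\omega[-S,L-n),\quad a_0=\omega[-S,L),\quad\omega[-S,L+S),\quad b_0=\omega[0,L+S),\quad b_1=\omega[n,L+S).$$

Every text on this path has thickness at least $S$. Indeed, suppose one that starts at $-S$ does not. Then $\omega[-1,L-n-S)$ has a period $q'<S$, and
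$$\omega_{-1}=\omega_{q'-1}=\omega_{q'+q-1}=\omega_{q-1},$$
which is false. Texts that end at $L+S$ are treated symmetrically.

The whole path is therefore admissible and of one type, and its image lies in the chart at $fw$. Suppose it is straight; the crossed case is symmetric. Adding the estimates for $n/\Lambda$ steps gives
$$\operatorname{dist}(F^-a_0,F^-a_1)\le\varepsilon n,\qquad\operatorname{dist}(F^+b_0,F^+b_1)\le\varepsilon n.$$
Now $\ell(a_0,b_0)\le2S$. Also $\ell(a_1,b_1)\le2S$, because $\omega[0,L-n)=\omega[n,L)$. Hence
$$n/K-K\le\ell(fa_0,fa_1)\le2\varepsilon n+4KS.$$
This fails for large $n$. ∎

## 5. Quasi-isometries respect concatenation

We need two standard facts about trees [CDP, Chapter 3]. First, a quasi-geodesic stays uniformly close to the geodesic with the same endpoints. Second, there is $L(K)$ such that a path which is a $(K,3)$-quasi-geodesic on every interval of length $L(K)$ is a global quasi-geodesic, with constants depending only on $K$.

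Choose $\varepsilon\le1/(4K)$ with $1/(2\varepsilon)\ge L(K)$, and then choose $\Lambda$ large. By Proposition 4, there is $R$ such that all texts with $r(w)\ge R$ are admissible. Call these texts *thick*.

Extensions of thick texts are thick, so by (B1) the thick texts form a connected graph. They therefore all have the same type. Replacing $\mathcal L'$ by its mirror image if necessary, we suppose that they are straight. We then say that $f$ is *straight*.

Along a path of thick texts, a lift of the first image continues uniquely with steps of length at most $K$. This continuation closes up around each square $z,az,azb,zb$, because the image of the square lies in one chart. So a lift $F(w)$ of the image of a thick text determines lifts $F(uwv)$ for all extensions. They do not depend on the order in which the two sides are written.

**Proposition 5.** *There is $C_0$ such that the following hold for every thick $w$ and all its extensions.*

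1. *$F^-(wv)$ is within $C_0$ of $F^-(w)$, and $F^+(uw)$ is within $C_0$ of $F^+(w)$.*
2. *Both endpoints of $F(w)$ are within $C_0$ of the segment $F(uwv)$.*

*Proof.* For a thick text $z$, let $U_z$ be the rooted tree of texts $u$ with $uz\in\mathcal L$, where $u$ is joined to $au$. We claim that $u\mapsto F^-(uz)$ sends geodesics of $U_z$ to quasi-geodesics, with constants independent of $z$.

Let $u,u'\in U_z$ be at distance $t\le\Lambda$, and let $u_0$ be their longest common suffix. The chart at $u_0z$ shows that $\ell(uz,u'z)=t$. Since $u_0z$ is straight,
$$t/K-K-2\varepsilon\Lambda\le\operatorname{dist}(F^-(uz),F^-(u'z))\le Kt.$$
Interpolate along geodesics and divide all lengths by $\varepsilon\Lambda$. The image of a geodesic becomes a $(K,3)$-quasi-geodesic on intervals of length $1/(2\varepsilon)$. This proves the claim. The same statement holds for $F^+$ on right extensions.

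(1) By (B2), $U_{wv}$ contains a tripod with three infinite legs whose centre is within $2k$ of the root. The tripod also lies in $U_w$. The maps $u\mapsto F^-(uw)$ and $u\mapsto F^-(uwv)$ differ by at most $K|v|$. So they send its legs to the same three ends of $T'$.

By the claim, each map sends the centre of the tripod uniformly close to all three lines joining these ends, and hence close to their common point. Thus $F^-(w)\approx F^-(wv)$, with a bound independent of $|v|$. The statement for $F^+$ is symmetric.

(2) It suffices to treat an extension on one side, say $wv$. By Lemma 1, we may prepend to both $w$ and $wv$ a thick text $m$ of bounded length. This changes their lifts by a bounded amount.

As $z$ runs through the prefixes of $wv$, the points $F^+(mz)$ form a uniform quasi-geodesic ending at $F^+(mwv)$. Its starting point satisfies
$$F^+(m)\approx F^-(m)\approx F^-(mwv),$$
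because $fm$ has bounded length and by (1). So $F^+(mw)$ is close to the segment $F(mwv)$. So is $F^-(mw)$, by (1). ∎

By Proposition 4, we may increase $R$ so that $|fw|>2C_0$ for all thick $w$. The *core* of $F(w)$ is obtained by removing $C_0$ edges at each end. By Proposition 5, it is contained in every $F(uwv)$.

**Theorem 1.** *Let $f:\mathcal L\to\mathcal L'$ be a quasi-isometry between branching languages. After composing $f$ with reversal if necessary, there is $C$ such that:*

1. *if $uv\in\mathcal L$, then $f(u)$ is within $C$ of a prefix of $f(uv)$, and $f(v)$ is within $C$ of a suffix of $f(uv)$;*
2. *if $umv\in\mathcal L$ and $r(m)\ge C$, then $f(umv)=u'm'v'$, where $m'$, $u'm'$ and $m'v'$ are within $C$ of $f(m)$, $f(um)$ and $f(mv)$ respectively.*

*Proof.* For (2), let $m'$ be the text read on $F(m)\cap F(umv)$. Let $u'$ and $v'$ be the parts of $F(umv)$ before and after it. By Proposition 5(2), the endpoints of this intersection are close to those of $F(m)$. By Proposition 5(1),
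$$F^-(um)\approx F^-(umv),\qquad F^+(um)\approx F^+(m).$$
Hence $u'm'\approx f(um)$, and likewise $m'v'\approx f(mv)$.

For (1), prepend to $uv$ a thick text $m$ of bounded length, and apply (2) with middle part $mu$. Then $f(mu)$ is close to a prefix of $f(muv)$. Also $f(mu)\approx f(u)$ and $f(muv)\approx f(uv)$. By formula (1), when two texts are close, every prefix of one is close to a prefix of the other. Suffixes are treated symmetrically. ∎

Propositions 1 and 2 now give the following, with no assumption on memory.

**Corollary 1.** *Every approximate Morita equivalence between regular models comes from a map on texts that preserves $I$ up to a constant and satisfies the conclusions of Theorem 1.*

**Remark 1.** The condition on $r(m)$ is needed. Let $\tau(0)=0$, and let $\tau$ have increments in $\{1,2\}$. On $\{a,b\}^*$, replace each maximal run $a^n$ by $a^{\tau(n)}$. This is a quasi-isometry to the branching language formed by the subtexts of its image. But $\tau(n+n')-\tau(n)-\tau(n')$ can be unbounded.

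### 5.1. Bi-infinite texts

Let $\omega\in\Sigma$ contain a thick text. Any two intervals on which $\omega$ is thick lie in a third. We can therefore choose consistent lifts $F(i,j)$ of $f(\omega[i,j))$ for all these intervals. Up to $C_0$, the point $F^-(i,j)$ depends only on $i$, and $F^+(i,j)$ depends only on $j$.

Any finitely many cores lie in one directed segment reading a text of $\mathcal L'$. As $j\to\infty$, the segments $F(i,j)$ start near a fixed point and their lengths tend to infinity. The analogous statement holds as $i\to-\infty$. So the convex hull of all the cores is a directed line $\lambda_\omega\subset T'$, and it reads an element of $\Sigma'$.

## 6. Morita equivalences are translations

A *clock* is a function $\psi:\Sigma\to[0,\infty)$ that depends on finitely many coordinates and has positive sum over any $k$ consecutive shifts, for some $k$. A regular model with context $N$ has the *information clock*
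$$\psi(\omega)=I(\omega[-N,1))-I(\omega[-N,0)).$$

A *timed text* is a sequence $\xi=(\omega_i,t_i)_{i\in\mathbb Z}$ with $\omega\in\Sigma$ and $t_{i+1}-t_i=\psi(\sigma^i\omega)$, taken up to a shift of the index. Adding $s$ to all times gives $\xi+s$. For an interval $J\subset\mathbb R$, let $\xi|_J$ be the list of pairs with $t_i\in J$, and let $\xi[J]$ be its underlying text.

Timed texts form a compact space $\mathcal S$ with a flow, the suspension of $\Sigma$ under $\psi$. Words of zero duration do not affect this description, since averaging $k$ consecutive times gives a positive clock.

**Definition 6.** A map $H:\mathcal S\to\mathcal S'$ is *local* if it commutes with time shifts and, for some $c$, the list $\xi|_{[a-c,b+c]}$ always determines $H\xi|_{[a,b]}$. It *induces* $f:\mathcal L\to\mathcal L'$ if $(H\xi)[J]\approx f(\xi[J])$ for all $\xi$ and all bounded $J$.

A *translation* between two models is a local bijection with a local inverse, for their information clocks.

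In the theory of tilings this notion is called mutual local derivability [BSJ].

**Lemma 3.** *If $\xi,\eta\in\mathcal S$ and $\xi[J]\approx\eta[J]$ for all bounded $J$, then $\eta=\xi+s$ for some $s$. Consequently, two local maps that induce the same map on texts differ by a time shift.*

*Proof.* Take $J=[-n,n]$. By (1), a common subtext fills both $\xi[J]$ and $\eta[J]$, except for boundedly many words. After discarding boundedly many more, corresponding words have equal durations. Their times thus differ by a constant $s_n$, which is bounded because both copies start near time $-n$.

For large $n$, the number $s_n$ is the difference between a time of $\eta$ and one fixed time of $\xi$. So it takes finitely many values. A value taken infinitely often gives the first assertion.

By (B1), some timed text contains every text of $\mathcal L$. Apply the first assertion to its two images. Every finite portion of any timed text occurs in it up to a time shift, so locality gives the second assertion. ∎

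**Theorem 2.** *Let $\mathcal L$ and $\mathcal L'$ be regular models with finite context, and let $M\in[0,\infty)$. The following are equivalent.*

1. *There is an approximate Morita equivalence $P_M(\mathcal L)\to P_M(\mathcal L')$.*
2. *There is a translation from $\mathcal L$ to $\mathcal L'$ or to its mirror image.*

*Moreover, the map on texts attached to any approximate Morita equivalence is induced, after reversal if necessary, by a translation. This translation is unique up to a time shift.*

*Proof.* Let both models have context $N$. Assume (1), and let $f$ be given by Proposition 2. It is a quasi-isometry for $\ell$ by Proposition 1, and we may suppose that it is straight.

*Step 1: approximate timing.* Let $\xi=(\omega_i,t_i)$ contain a thick text. The information clock of $\mathcal L'$ assigns times $\tau$ to the vertices of $\lambda_\omega$, up to an additive constant. Extend $\tau$ to $T'$ by nearest-point projection. For every thick interval,
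$$\tau(F^+(i,j))-\tau(F^-(i,j))=I'(f(\omega[i,j)))+O(1)=t_j-t_i+O(1).$$
If $[i,j)$ and $[i',j')$ are thick and $i\le i'$, then $[i,j')$ is thick. Comparing these three intervals by Proposition 5(1), we can choose the additive constant so that
$$\tau(F^-(i,j))=t_i+O(1),\qquad\tau(F^+(i,j))=t_j+O(1)\tag{7}$$
for all thick intervals.

*Step 2: exact timing.* We use a periodic orbit argument of the kind introduced by Livšic [Li]. Fix a thick text $m$ such that both $m$ and the core of $F(m)$ have length at least $N$. For an occurrence $m=\omega[i-|m|,i)$, let $o_i$ be the last vertex of the corresponding core.

For two occurrences ending at $i<j$, put
$$\delta=\bigl(\tau(o_j)-t_j\bigr)-\bigl(\tau(o_i)-t_i\bigr).$$
By (7), $\delta$ is uniformly bounded.

Moreover, $\delta$ depends only on the text $mv=\omega[i-|m|,j)$. Indeed, $mv$ determines the durations of the words of $v$. It also determines the convex hull of the two cores, which lies in $F(mv)$. Every edge between $o_i$ and $o_j$ is preceded by $N$ edges of that hull, so its duration is determined too.

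Since $mv$ ends in $m$, equation (2) gives $mv^n\in\mathcal L$ for all $n$. For its first and last occurrences of $m$, the discrepancy is $n\delta$. Hence $\delta=0$.

We can therefore normalize $\tau$ so that $\tau(o_i)=t_i$ at every occurrence of $m$. The estimates (7) remain uniform. For $\xi$ containing $m$, let $H\xi$ be the text read on $\lambda_\omega$ with these times. This map commutes with time shifts.

*Step 3: locality.* Suppose first that $\xi$ and $\eta$ agree on $[a,b]$, and that their common part $\omega[i,j)$ contains $m$. Choose their lifts to agree on $[i,j)$. Their two lines then share the convex hull of the cores of $F(i,j)$ and of this occurrence of $m$.

By Step 2, the times agree on this hull after its first $N$ edges. By (7), $H\xi$ and $H\eta$ agree on $[a+c,b-c]$, for a constant $c$.

Now call a timed text *generic* if it contains $m$ arbitrarily far in both directions. Let generic $\xi$ and $\eta$ agree on an interval $[a,b]$ holding more than $N$ words, which need not contain $m$. By (2), there is a timed text $\zeta$ equal to $\xi$ on $(-\infty,b]$ and to $\eta$ on $[a,\infty)$. The previous case gives
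$$H\xi=H\zeta\ \text{ on }(-\infty,b-c],\qquad H\zeta=H\eta\ \text{ on }[a+c,\infty).$$
Thus, after increasing $c$, the map $H$ is local on generic timed texts. By (B1), every finite portion of a timed text extends to a generic one. So $H$ extends uniquely from the generic texts to a local map on $\mathcal S$.

By (7), $(H\xi)[J]\approx f(\xi[J])$ when $\xi$ is generic and $\xi[J]$ is thick. In general, Lemma 1 lets us continue $\xi|_J$ by a thick text of bounded length, and then to a generic timed text. Locality shows that $H$ induces $f$.

*Step 4: the inverse.* Let $g$ be a coarse inverse of $f$. We claim that $g$ is straight. Otherwise, Theorem 1 applied to $f$ and $g$ would put every $u$ within a fixed distance $C$ of a suffix of each extension $uv$. For $|v|=|u|-C$, this suffix determines $v$. But only boundedly many texts lie within $C$ of $u$, while by (B2) the number of choices of $v$ is unbounded.

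Hence $g$ is induced by a local map $G$. Both $GH$ and the identity induce $gf$, so $GH$ is a time shift by Lemma 3. The same holds for $HG$. Thus $H$ is a translation, and its uniqueness also follows from Lemma 3.

*Step 5: the converse.* Reversal is an isometry for $\rho$, so we may suppose that $H$ is a translation to $\mathcal L'$. For each $w$, choose an occurrence $w=\omega[i,j)$ in a timed text $\xi$. Let $f(w)$ be the text of $H\xi$ between the times $t_i$ and $t_j$.

By (2) and locality, another choice changes $f(w)$ by a bounded amount. Also $I'(fw)=I(w)+O(1)$, and if $z\le u$ then $fz$ is close to a subtext of $fu$. For every common subtext $z$ of $u$ and $v$, it follows that
$$\rho'(fu,fv)\le I(u)+I(v)-2I(z)+O(1).$$
By (4), $\rho'(fu,fv)\le\rho(u,v)+O(1)$. The translation $H^{-1}$ gives a coarse inverse with the same property. So $f$ is a rough isometry, and Proposition 2 applies. ∎

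### 6.1. Cyclic texts as semantic invariants

For a model with context $N\ge1$, let $\mathbf P$ be the transition matrix on texts of length $N$. A *cyclic text* $\gamma$ is a closed path in its graph, up to rotation. Let $p(\gamma)$ be the product of the transition probabilities along $\gamma$. Let $\mathbf P_s$ be obtained by raising the nonzero entries of $\mathbf P$ to the power $s$.

**Corollary 2.** *An approximate Morita equivalence between regular models with finite context induces a bijection of cyclic texts that preserves $p(\gamma)$. The function $s\mapsto\det(\mathrm{Id}-\mathbf P_s)$ is an invariant of the semantic space.*

*Proof.* Primitive cyclic texts correspond to closed orbits in $\mathcal S$, and the period of the orbit is $-\log p(\gamma)$. Translations and reversal preserve these periods. For large $s$,
$$\det(\mathrm{Id}-\mathbf P_s)=\prod_{\gamma\text{ primitive}}\bigl(1-p(\gamma)^s\bigr),$$
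and the left side is an entire function of $s$. ∎

This determinant is a specialization of the reciprocal of the stochastic zeta function of a Markov chain [PT].

**Example 1.** If words are drawn independently, the invariant is $1-\sum_ap(a)^s$. Two such models are therefore equivalent exactly when they have the same list of probabilities. For instance, $(\frac14,\frac14,\frac14,\frac14)$ and $(\frac12,\frac18,\frac18,\frac18,\frac18)$ have the same entropy but inequivalent semantic spaces.

**Example 2.** Split a word $a$ into two tokens $aa'$ wherever it occurs, with $a'$ a new token. Then $a'$ has zero duration and all other durations are unchanged. This is a translation, although it changes the vocabulary and the lengths of texts.

## 7. Classification up to multiplicative error

Two subshifts are *flow equivalent* if there is a homeomorphism between their suspensions that preserves oriented orbits. By Parry and Sullivan [PS] (see also [BBEP, §2.3]), this relation is generated by conjugacies and by the splitting $a\mapsto aa'$.

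Both operations give quasi-isometries of languages. In each case the rule and its inverse act on finite texts as Lipschitz maps, and their compositions change only boundedly many words at the ends. So flow equivalent subshifts have quasi-isometric languages.

A language has *finite type* if it is defined by finitely many forbidden subtexts. This holds for every model with finite context.

**Theorem 3.** *Any two branching languages of finite type are quasi-isometric.*

*Proof.* Up to conjugacy, such a language consists of the paths in a finite directed graph. Its adjacency matrix $A$ is irreducible and is not a permutation matrix. By Franks' theorem [Fr], two such matrices give flow equivalent subshifts if the matrices $\mathrm{Id}-A$ have equal determinants and isomorphic cokernels.

Let $n$ exceed the size of $A$, and let $B=(A-\mathrm{Id})\oplus(-\mathrm{Id})$ have size $n$. Its last column is a primitive vector. Left multiplication by an element of $SL_n(\mathbb Z)$ turns this column into $(3,4,\dots,4)^t$. Adding multiples of it to the other columns gives a matrix $B'$ with all entries at least $3$. By Franks' theorem, $\mathrm{Id}+B'$ is flow equivalent to $A$.

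We may thus assume that our two matrices have the same size and all entries at least $3$. Each can be raised to their entrywise maximum by adding edges. It is enough to show that adding one edge $c$, from $i$ to $j$, does not change the quasi-isometry type.

Choose three distinct old edges: loops $a$ and $e$ at $i$, and an edge $e'$ from $i$ to $j$. In each path of the enlarged graph, make the simultaneous replacements
$$c\mapsto ee',\qquad ea^ne'\mapsto ea^{n+1}e'\quad(n\ge0).$$
These blocks never overlap, and no others are created. So this is a bijection onto the paths of the old graph. Adding a word at either end of a path changes its image by at most two steps, and the same is true for the inverse. The bijection is therefore bi-Lipschitz. ∎

Changing the lengths of runs is a device also used by Hartnick and Schweitzer for quasimorphisms of free groups [HS]. It requires unbounded repetitions, and without them the classification is very different.

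**Theorem 4.** *Let $\mathcal L$ and $\mathcal L'$ be branching languages, and suppose that $\Sigma$ has no periodic point. Then the languages are quasi-isometric if and only if $\Sigma$ is flow equivalent to $\Sigma'$ or to its mirror image.*

*Proof.* One direction was shown above. For the other, let $f$ be a quasi-isometry, which we may suppose straight.

By compactness, a subshift has no periodic point exactly when $r(w)\to\infty$ as $|w|\to\infty$. So $\Sigma'$ has no periodic point, by Proposition 4. Choose $n_0$ such that all texts of $\mathcal L$ of length $n_0$ are thick.

For $\omega\in\Sigma$, number the vertices of $\lambda_\omega$ consecutively. Let $o_i$ be the number of the last vertex of the core of $F(i,i+n_0)$. For $i<j$, the difference $o_j-o_i$ depends only on $\omega[i,j+n_0)$. By Proposition 5, the endpoints of $F(i,j)$ are close to the vertices $o_i$ and $o_j$. Hence
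$$o_j-o_i=|f(\omega[i,j))|+O(1).$$
For a fixed large $n$, the function $\psi(\omega)=(o_n-o_0)/n$ is therefore a positive clock. Give $\Sigma'$ the constant clock $1$.

Given a timed text $\xi=(\omega_i,t_i)$, shift the numbering of $\lambda_\omega$ by a real constant so that
$$t_i=(o_i+\dots+o_{i+n-1})/n\quad\text{for all }i.$$
Let $H\xi$ be the text read on $\lambda_\omega$, with the numbers of the vertices as times.

A long portion of $\xi$, with indices in $[i,j)$, determines the core of $F(i,j)$ and its numbering. This core covers the time interval $[t_i,t_j]$ up to a bounded error. So $H$ is local and induces $f$. In particular, it is continuous.

If $H\xi=H\eta$, then $\xi[J]\approx\eta[J]$ by (6). Lemma 3 gives $\eta=\xi+s$, and so $H\xi+s=H\xi$. Since $\Sigma'$ has no periodic point, $s=0$. Thus $H$ is injective.

Any text of $\mathcal L'$ can be extended far on both sides. The extension is close to some $f(w)$, and hence to some $(H\xi)[J]$, which must then contain the original text. So the image of $H$ is dense, being invariant under time shifts. It is also compact. Therefore $H$ is a homeomorphism commuting with the flows. ∎

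**Example 3.** The product of a Sturmian subshift with the full shift on two words has a branching language and no periodic point. There are uncountably many such products, and each flow equivalence class contains only countably many of them. So there are uncountably many quasi-isometry classes of branching languages.

## 8. Some comments about the results

1. The kind of approximation matters. With additive errors, the geometry of a regular finite context model determines it up to translation and reversal. With multiplicative errors, the spaces of texts of all these models are equivalent.

2. The two-sided order is essential. For the one-sided order the Hasse diagram is a tree. The tree of a fair coin has uncountably many isometries, and most of them do not come from any finite-window rule.

3. Finite context is used to repeat and splice texts in Theorem 2, and to prove (4). For general regular models we obtain Corollary 1, but we do not claim an exact translation.

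## Appendix A. Categorical interpretation

A directed metric space is an enriched category [La], and $P_M(\mathcal L)$ consists of its finite-valued presheaves. Definition 4 asks for a functor that is fully faithful and essentially surjective, all up to a bounded error. Proposition 2 is an approximate form of the fact that a presheaf category determines the Cauchy completion of its base.

Appendix B of [GV] suggests Hochschild homology as a source of invariants. Consider the path algebra of the graph of $\mathbf P$. In positive path length, its zeroth Hochschild homology has the cyclic texts as a basis. Grade this space by $-\log p(\gamma)$. Corollary 2 says that the resulting graded vector space is an invariant of approximate Morita equivalence.

## References

[BBEP] M.-P. Béal, J. Berstel, S. Eilers, D. Perrin, *Symbolic dynamics*, arXiv:1006.1265.

[BBP] S. Bader, O. Bensaid, H. Petyt, *From branching quasiflats to flats in CAT(0) cube complexes*, arXiv:2605.10248.

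[Bo] B. H. Bowditch, *Large-scale rigidity properties of the mapping class groups*, Pacific J. Math. 293 (2018).

[BSJ] M. Baake, M. Schlottmann, P. D. Jarvis, *Quasiperiodic tilings with tenfold symmetry and equivalence with respect to local derivability*, J. Phys. A 24 (1991).

[BTV] T.-D. Bradley, J. Terilla, Y. Vlassopoulos, *An enriched category theory of language: from syntax to semantics*, La Matematica 1 (2022).

[BV] T.-D. Bradley, J. P. Vigneaux, *The magnitude of categories of texts enriched by language models*, Theory Appl. Categ. 44 (2025).

[CDP] M. Coornaert, T. Delzant, A. Papadopoulos, *Géométrie et théorie des groupes*, Lecture Notes in Math. 1441, Springer, 1990.

[CP] C. Choffrut, G. Pighizzini, *Distances between languages and reflexivity of relations*, Theoret. Comput. Sci. 286 (2002).

[FNL] D. Fisher, T. Nguyen, W. van Limbeek, *Rigidity of warped cones and coarse geometry of expanders*, Adv. Math. 346 (2019).

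[Fr] J. Franks, *Flow equivalence of subshifts of finite type*, Ergodic Theory Dynam. Systems 4 (1984).

[Fu] A. Furman, *Coarse-geometric perspective on negatively curved manifolds and groups*, in Rigidity in Dynamics and Geometry, Springer, 2002.

[GJST] J. L. Gastaldi, S. Jarvis, T. Seiller, J. Terilla, *Projective metric geometry of tropical nuclei: gap matrices, event loci, and order chambers*, arXiv:2601.07900.

[GV] S. Gaubert, Y. Vlassopoulos, *Directed metric structures arising in large language models*, arXiv:2405.12264.

[HS] T. Hartnick, P. Schweitzer, *On quasioutomorphism groups of free groups and their transitivity properties*, arXiv:1403.2786.

[KL] B. Kleiner, B. Leeb, *Rigidity of quasi-isometries for symmetric spaces and Euclidean buildings*, Publ. Math. IHÉS 86 (1997).

[La] F. W. Lawvere, *Metric spaces, generalized logic, and closed categories*, Rend. Sem. Mat. Fis. Milano 43 (1973).

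[Li] A. N. Livšic, *Cohomology of dynamical systems*, Math. USSR Izv. 6 (1972).

[Lo] A. Lochmann, *Rough isometries of Lipschitz function spaces*, arXiv:0710.1109.

[PS] W. Parry, D. Sullivan, *A topological invariant of flows on 1-dimensional spaces*, Topology 14 (1975).

[PT] W. Parry, S. Tuncel, *Classification Problems in Ergodic Theory*, Cambridge University Press, 1982.
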